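# An Asymptotically Optimal Prediction-Correction Method for Lipschitz Monotone Variational Inequalities with a Generic Constant Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider variational inequalities with mapping $F-q$, where $F$ is monotone and Lipschitz continuous on a closed convex subset of $R^n$ and a Lipschitz bound is known. We give a randomized prediction-correction method whose correction step size is a matrix. For Lebesgue almost every $q$ for which a solution exists, it almost surely comes within distance $\varepsilon$ of the solution after at most $(2+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ function evaluations and projections, as $\varepsilon\to0$. This superlinear rate needs no differentiability, semismoothness, strong monotonicity or nondegeneracy assumption. The constant 2 is optimal for this class in every dimension, even among methods that may use derivatives. If the set is compact and $q$ is uniform on a cube, then for any leading constant above 2 a version of the method satisfies a nonasymptotic bound with high probability. The dimension and the problem parameters enter that bound only through an additive polynomial.

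**Keywords:** monotone variational inequalities, prediction-correction methods, superlinear convergence, smoothed analysis, oracle complexity

## 1. Introduction

Consider a nonempty closed convex set $\Omega\subset R^n$, a monotone mapping $F:\Omega\to R^n$ and a vector $q\in R^n$, and put $F_q=F-q$. The problem VI$(\Omega,F_q)$ asks for $u^*\in\Omega$ with

$$(u-u^*)^TF_q(u^*)\ge0,\quad\forall u\in\Omega. \tag{1.1}$$

Write $P$ for the projection onto $\Omega$. Two standard methods for (1.1) first compute, from the current point $u$,

$$p=P[u-\beta F_q(u)],\qquad d=u-p-\beta(F(u)-F(p)). \tag{1.2}$$

Tseng's forward-backward splitting method [24] and Korpelevich's extra-gradient method [9] then make the respective corrections

$$\text{(FB)}\quad u^+=P[u-\alpha d],\qquad\qquad\text{(EG)}\quad u^+=P[u-\alpha\beta F_q(p)], \tag{1.3}$$

with $\alpha=1$ in their basic forms. He, Yuan and Zhang [5] showed that the guaranteed progress of (EG) is at least that of (FB). They also proposed rules for $\alpha$ and $\beta$, and tested them to high accuracy, in part on problems with a random constant term. Their comparison concerns what usually happens, and it leads to a more basic question. *How fast can any method built from values of $F$ and projections be, when $F$ and $\Omega$ are arbitrary and the constant term is typical?*

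Under an error bound, projection methods of this kind converge linearly [23]. Within the smoothed analysis of Spielman and Teng [20], Anagnostides and Sandholm [2] proved that a polynomial multiple of $\ln(1/\varepsilon)$ extra-gradient iterations suffices, with high probability, for randomly perturbed matrix games. Xiong [25] obtained bounds with the same dependence on $\varepsilon$ for a primal-dual method on random linear programs. The step size rules of [5] cannot in general do better than a linear rate. In the rotation example of [5, Section 5], for every $q$, a step multiplies the squared error by at least $1/(1+\beta^2)$, and conditions (A) and (C) of that paper force $\beta\le3/2$.

The known superlinear results need more regularity. Nonsmooth Newton methods use semismoothness and nonsingularity [14], and can fail for general Lipschitz mappings [10]. Safeguarded quasi-Newton schemes such as [22] assume differentiability properties at the solution. Rates of the form $(C/k)^{k/2}$ are known for quasi-Newton methods on strongly convex or strongly monotone problems with Lipschitz Hessians or Jacobians [7, 17]. For scalar equations, bisection is optimal in the worst case [19], and faster methods exist on average over particular distributions of functions [4, 13]. We know of no earlier superlinear rate that covers every Lipschitz monotone $F$ and every $\Omega$ for almost all $q$.

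We answer the question above as $\varepsilon\to0$. Let $N(\varepsilon)$ be the number of evaluations of $F$ that a method makes, up to and including the first one at a point within distance $\varepsilon$ of a solution. Put

$$\Lambda(\varepsilon)=\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)},\qquad0<\varepsilon\le e^{-e}.$$

Our method keeps the direction $d$, multiplies it by a matrix, and uses either (FB) or (EG) as a safeguard. It needs one projection per evaluation. We prove three results.

* For every Lipschitz monotone $F$, every $\Omega$, and almost every $q$ for which (1.1) is solvable, the method almost surely satisfies
$$N(\varepsilon)\le(2+o(1))\Lambda(\varepsilon). \tag{1.4}$$
Thus $k$ evaluations give an error of at most $k^{-(1/2-o(1))k}$ (Theorem 1).

* Suppose that $\Omega$ has finite diameter $D$, that $F$ is $L$-Lipschitz, and that $q$ is uniform on a cube of side $2\sigma$. For fixed $\eta\in(0,1]$, a version of the method satisfies, with probability at least $1-\delta$,
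$$N(\varepsilon D)\le(2+2\eta)\Lambda(\varepsilon)+\mathrm{poly}(n,LD/\sigma,1/\delta) \tag{1.5}$$
for all $\varepsilon\le e^{-e}$. The polynomial depends on $\eta$ but not on $\varepsilon$ (Theorem 2).

* No deterministic or randomized method improves the constant 2 on this class. This holds even for gradients of well conditioned strongly convex functions, and even if each evaluation reveals all local information about $F$ (Theorem 3).

The constant arises as follows. At almost every point, the relative errors of affine approximation of a Lipschitz mapping are square summable over the dyadic scales, as in Dorronsoro's theorem [3]. Among $k$ scales, most therefore have errors of order at most $k^{-1/2}$. At such a scale, one evaluation can reduce the distance to the solution by about that factor.

Section 2 collects basic facts and Section 3 states the method. Section 4 analyzes one cycle of it. We prove (1.4) in Section 5, (1.5) in Section 6, and the lower bound in Section 7. Section 8 concludes.

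In what follows, $F$ is monotone and $L$-Lipschitz on $\Omega$, the bound $L>0$ is known, and $\beta=1/(2L)$. Arithmetic is exact.

## 2. Preliminaries

We use the Euclidean norm for vectors, and the spectral norm $\|\cdot\|$ and Frobenius norm $\|\cdot\|_F$ for matrices. The open ball with center $y$ and radius $r$ is $B(y,r)$, and $|E|$ is the Lebesgue measure of $E$. The letter $C$ denotes positive absolute constants that may change from line to line.

Let $G(q)$ be the solution set of (1.1). Then $G=(F+N_\Omega)^{-1}$, where $N_\Omega$ is the normal cone operator, and $G$ is maximal monotone [16]. We work with Robinson's normal map [15],

$$R(y)=y-P(y)+\beta F(P(y)),\qquad d(y)=R(y)-\beta q. \tag{2.1}$$

The mapping $R$ is $\frac32$-Lipschitz on $R^n$ and does not depend on $q$. If $y=u-\beta F_q(u)$, then $P(y)$ and $d(y)$ are exactly the vectors $p$ and $d$ of (1.2). Since $y-P(y)\in N_\Omega(P(y))$,

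$$P(y)\in G(q+d(y)/\beta),\quad\forall y\in R^n. \tag{2.2}$$

For $u^*\in G(q)$ put $y^*=u^*-\beta F_q(u^*)$. Then $P(y^*)=u^*$ and $R(y^*)=\beta q$.

Mignot's theorem [11] (see also [1]) states that, for almost every $q$ with $G(q)\ne\emptyset$, the set $G(q)$ is a single point $u^*$ and there is a matrix $A$ with $\|p-u^*-Av\|=o(\|v\|)$ as $v\to0$, uniformly in $p\in G(q+v)$. For such $q$ there are $\kappa<\infty$ and $\bar v>0$ with

$$\|p-u^*\|\le\kappa\|v\|\quad\text{whenever }\|v\|\le\bar v\text{ and }p\in G(q+v). \tag{2.3}$$

For $K\ge1$ and $\bar\rho\in(0,\infty]$, let $Y(K,\bar\rho)$ be the set of points $g\in R^n$ such that

$$\|y-g\|\le K\|R(y)-R(g)\|\quad\text{whenever }\|R(y)-R(g)\|\le\bar\rho. \tag{2.4}$$

This set is also independent of $q$.

**Lemma 1.** *If (2.3) holds, then $y^*\in Y(1+3L\kappa,\beta\bar v)$.*

**Proof:** With $p=P(y)$ we have
$$y-y^*=d(y)+(p-u^*)-\beta(F(p)-F(u^*)).$$
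Hence $\|y-y^*\|\le\|d(y)\|+\frac32\|p-u^*\|$. Now use (2.2) and (2.3). □

The *basic procedure* PC$(y,\rho)$ starts from $u=P(y)$ and runs either method in (1.3) with $\alpha=1$. It returns the first point $y'=u-\beta F_q(u)$ that satisfies $\|d(y')\|\le\rho$.

**Lemma 2.** *If (1.1) is solvable and $\rho>0$, then PC$(y,\rho)$ terminates. If moreover $y^*\in Y(K,\bar\rho)$, $\|d(y)\|\le\rho'$ and $\rho\le\rho'\le\bar\rho/(3K)$, it uses at most $CK^2\ln(3K\rho'/\rho)$ evaluations.*

**Proof:** By [5, (1.10) and (1.11)], a step of either method decreases $\|u-u^*\|^2$ by at least $\|u-p\|^2-\beta^2\|F(u)-F(p)\|^2$. Thus

$$\|u^+-u^*\|^2\le\|u-u^*\|^2-\tfrac34\|u-p\|^2. \tag{2.5}$$

Since $\|d(y')\|\le\frac32\|u-p\|$, the procedure terminates.

Under the additional assumptions, every iterate satisfies $\|u-u^*\|\le\|y-y^*\|\le K\rho'$. Also
$$\tfrac12\|u-u^*\|\le\|y'-y^*\|\le\tfrac32\|u-u^*\|.$$
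Hence $\|d(y')\|\le3\|u-u^*\|\le\bar\rho$, and (2.4) gives $\|u-u^*\|\le2K\|d(y')\|\le3K\|u-p\|$. By (2.5), after $k$ iterations
$$\|d(y')\|\le3K\rho'\bigl(1-1/(12K^2)\bigr)^{k/2}.$$
Each iteration uses two evaluations. □

## 3. A prediction-correction method with a matrix step size

The method works in cycles $t=1,2,\dots$ and has a parameter $\eta\in[0,1]$. Let $s_t$ be the largest positive integer $s$ such that $s=1$ or $s^42^{(2+\eta)s}\le t$. Then

$$s_t\le s_{t+1}\le s_t+1,\qquad s_t\sim\frac{\log_2t}{2+\eta}\quad(t\to\infty). \tag{3.1}$$

To *sample near $z$ at scale $r$* means to draw a point uniformly from $B(z,(1-\frac1{2n})r)$, using fresh randomness. The coordinate vectors are $e_1,\dots,e_n$.

**The matrix prediction-correction method**

**Step 0.** Take $u^0\in\Omega$ and set $y^1=u^0-\beta F_q(u^0)$. Stop if $d(y^1)=0$. Otherwise let $\rho_1$ be the least integer power of 2 with $\rho_1\ge\|d(y^1)\|$, and set $t=1$.

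**Step 1.** Set $s=s_t$, $M=(n+3)s+1$, and
$$r_i=2^{-(i-1)s}\rho_t\quad(0\le i\le M),\qquad\rho_{t+1}=r_M.$$
Sample $x$ near $y^t$ at scale $r_0$. Form the matrix $H$ with columns
$$He_j=\frac{4n}{r_0}\Bigl[d\Bigl(x+\frac{r_0}{4n}e_j\Bigr)-d(x)\Bigr],\qquad j=1,\dots,n.$$

**Step 2.** If $H$ is nonsingular, set $z_0=y^t$ and do the following for $i=0,\dots,M-1$.

* *Prediction.* Sample $x_i$ near $z_i$ at scale $r_i$, and compute $P(x_i)$ and $d(x_i)$.
* *Correction.* Set $z_{i+1}=x_i-H^{-1}d(x_i)$.

**Step 3.** If $H$ is nonsingular and $\|d(z_M)\|\le\rho_{t+1}$, set $y^{t+1}=z_M$. Otherwise the cycle *fails*, and $y^{t+1}=\mathrm{PC}(y^t,\rho_{t+1})$. Increase $t$ by one and go to Step 1.

*Remark.* Reusing one Jacobian approximation for several steps goes back to Shamanskii [18], and safeguarding fast steps by a convergent iteration is standard; see [22]. The purpose of the sampling is to make a mean square approximation of $R$ sufficient.

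Whenever (1.1) is solvable, the method is well defined and

$$\|d(y^t)\|\le\rho_t,\qquad\rho_{t+1}=2^{-(n+3)s_t^2}\rho_t. \tag{3.2}$$

Let $c_t$ be the number of evaluations spent by the basic procedure in cycle $t$, so that $c_t=0$ unless the cycle fails. The cycle costs at most

$$(n+1)+M+1+c_t=(n+3)(s_t+1)+c_t \tag{3.3}$$

evaluations. All scales are powers of 2 and do not depend on the samples. By (3.1) and (3.2), the scales of cycle $t\ge2$ lie in $[\rho_{t+1},\rho_{t-1}]$.

## 4. Affine approximation and the analysis of one cycle

### 4.1. A square function

Let $\Phi:R^n\to R^{n+1}$ be 2-Lipschitz, and let $h$ be uniform on $B(0,1)$. Define $A(y,r)=\mathbb E\,D\Phi(y+rh)$ and

$$b(y,r)^2=\frac1{r^2}\,\mathbb E\|\Phi(y+rh)-\Phi(y)-rA(y,r)h\|^2+\|A(y,r)-A(y,r/2)\|^2.$$

For a given $\bar r>0$ put

$$S(y)=\sum_{r\le\bar r}b(y,r)^2. \tag{4.1}$$

Here and below, sums over $r$ run through integer powers of 2. The almost everywhere finiteness of such sums is classical [3], and the dependence on dimension is studied in [6]. We prove the form that we need.

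**Lemma 3.** *For every cube $Q_0$ of side at least $n\bar r$ and every $\tau>0$,*
$$|\{y\in Q_0:S(y)>\tau\}|\le Ce^{-\tau/(Cn^5)}|Q_0|.$$
*In particular, $S$ is finite almost everywhere.*

**Proof:** First let $\Psi$ be a compactly supported Lipschitz mapping, and define $b_\Psi$ in the same way as $b$. The function $m(\zeta)=\mathbb Ee^{i\zeta^Th}$ satisfies $|1-m(\zeta)|\le\|\zeta\|$. By the divergence theorem it also satisfies $|m(\zeta)|\le n/\|\zeta\|$. With $x=r\|\zeta\|$, it follows that
$$\frac{|e^{ir\zeta^Th}-1-i\,m(r\zeta)\,r\zeta^Th|}{x}\quad\text{and}\quad|m(r\zeta)-m(r\zeta/2)|$$
are both at most $3\min\{x,n/x\}$. The sum over $r$ of $\min\{x,n/x\}^2$ is at most $Cn$. Plancherel's theorem therefore gives

$$\int\sum_rb_\Psi(y,r)^2\,dy\le Cn\int\|D\Psi\|_F^2\,dy. \tag{4.2}$$

Bisect $Q_0$ repeatedly, one coordinate at a time in cyclic order. Let $Q$ be any resulting box, $y_Q$ its center and $\ell$ its shortest side. All its sides are at most $2\ell$. Take an $(n/\ell)$-Lipschitz function $\chi$ with values in $[0,1]$ that equals 1 within distance $\ell/n$ of $Q$ and vanishes beyond distance $2\ell/n$.

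The mapping $\Psi=\chi\,(\Phi-\Phi(y_Q))$ is $Cn^{3/2}$-Lipschitz, and its support has measure at most $(1+4/n)^n|Q|\le e^4|Q|$. Moreover, $b_\Psi(y,r)=b(y,r)$ for $y\in Q$ and $r\le\ell/n$. By (4.2),

$$\frac1{|Q|}\int_Q\sum_{r\le\ell/n}b(y,r)^2\,dy\le Cn^5. \tag{4.3}$$

For the larger scales, note that $|B(y,r)\setminus B(y',r)|\le n\|y-y'\|\,|B(y,r)|/r$. Hence $A(\cdot,r)$ and $b(\cdot,r)$ are $(Cn/r)$-Lipschitz. Since $b\le6$, the oscillation of $\sum_{\ell/n<r\le\bar r}b(y,r)^2$ on $Q$ is at most
$$\sum_{r>\ell/n}Cn^{3/2}\ell/r\le Cn^{5/2}.$$

Together with (4.3), this bounds the mean oscillation of $S$ on every such box by $Cn^5$. By (4.3) the mean of $S$ on $Q_0$ is also at most $Cn^5$. The lemma now follows from the dyadic form of the John–Nirenberg inequality [8]: if the mean oscillations are at most $a$, then a deviation larger than $\tau$ from the mean on $Q_0$ occurs on a fraction at most $Ce^{-\tau/(Ca)}$ of $Q_0$. Its constants are absolute here because each box has half the volume of its parent. □

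### 4.2. The probability of failure

Fix $K$ and $\bar\rho$ such that $Y=Y(K,\bar\rho)$ is nonempty. From now on we take

$$\Phi(y)=\bigl(R(y),\operatorname{dist}(y,Y)\bigr). \tag{4.4}$$

This mapping is 2-Lipschitz and independent of $q$. Its last component will show that the averaged Jacobians of $R$ are well conditioned.

Suppose that $y^*\in Y$. Let $A_r$ consist of the first $n$ rows of $A(y^*,r)$, and put
$$b_r=b(y^*,r),\qquad E_r(x)=d(x)-A_r(x-y^*).$$
The mean of $\|E_r\|^2$ on $B(y^*,r)$ is at most $r^2b_r^2$. The mean of $\operatorname{dist}(\cdot,Y)$ on this ball is at most $rb_r$, because this function vanishes at $y^*$ and every linear function of $x-y^*$ has mean zero.

Now let $x$ be sampled near $z$ at scale $r$, where $\|z-y^*\|\le r/(2n)$. Then $x\in B(y^*,r)$. Since $(1-\frac1{2n})^n\ge\frac12$, its density is at most twice the uniform density on that ball. Therefore

$$\mathbb E\|E_r(x)\|^2\le2r^2b_r^2,\qquad\mathbb E\operatorname{dist}(x,Y)\le2rb_r. \tag{4.5}$$

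**Lemma 4.** *If $y^*\in Y$ and $3r\le\bar\rho$, then $\|A_rw\|\ge1/K-20nb_r$ for every unit vector $w$.*

**Proof:** Put $\tau=r/(2n)$, sample $x$ near $y^*$ at scale $r$, and let $x'=x+\tau w$. Both points satisfy (4.5). If $g\in Y$ and $\|x-g\|\le r$, then $\|R(x')-R(g)\|\le3r\le\bar\rho$. By (2.4),
$$\tau-\|x-g\|\le\|x'-g\|\le K\bigl(\|R(x')-R(x)\|+2\|x-g\|\bigr).$$
Since $\operatorname{dist}(x,Y)<r$, taking the infimum over $g$ gives
$$\tau/K\le\tau\|A_rw\|+\|E_r(x')\|+\|E_r(x)\|+3\operatorname{dist}(x,Y).$$
By (4.5), the last three terms have total expectation at most $10rb_r$. Divide by $\tau$. □

Call a cycle $t\ge2$ *regular* if $2^{s_t}\ge4nK$ and $3\rho_{t-1}\le\bar\rho$. Put
$$S_t=\sum_{\rho_{t+1}\le r\le\rho_{t-1}}b_r^2.$$

**Lemma 5.** *Fix $q$ with $y^*\in Y$. For every regular cycle, the expectation over the samples satisfies*
$$\mathbb Ec_t\le Cn^6K^4s_t^4\,4^{s_t}S_t. \tag{4.6}$$

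**Proof:** Condition on the earlier cycles, write $s=s_t$, and put $\omega=2^{-s}/(24nK)$. We claim that

$$\Pr(\text{cycle }t\text{ fails})\le(sM+130n^3)S_t/\omega^2. \tag{4.7}$$

We may assume $sMS_t\le\omega^2$, since otherwise the right side exceeds 1. Then $b_{r_0}\le\omega$. There are $sM$ halvings between $r_0$ and $r_M$, so the Cauchy–Schwarz inequality gives

$$\|A_{r_i}-A_{r_0}\|\le\omega,\qquad0\le i\le M. \tag{4.8}$$

By (2.4), (3.2) and regularity, $\|y^t-y^*\|\le K\rho_t\le r_0/(4n)$. Thus (4.5) applies to each of the $n+1$ points of Step 1. Since
$$(H-A_{r_0})e_j=\frac{4n}{r_0}\Bigl[E_{r_0}\Bigl(x+\frac{r_0}{4n}e_j\Bigr)-E_{r_0}(x)\Bigr],$$
we get $\mathbb E\|H-A_{r_0}\|_F^2\le128n^3b_{r_0}^2$. Hence $\|H-A_{r_0}\|\le\omega$ except with probability $128n^3S_t/\omega^2$. In that case Lemma 4 bounds the least singular value of $H$ below by $1/K-21n\omega\ge1/(2K)$.

Suppose that $H$ has this property and that $\|z_i-y^*\|\le r_i/(4n)$, as is true for $i=0$. By (4.5), we have $\|E_{r_i}(x_i)\|\le\omega r_i$ except with conditional probability $2b_{r_i}^2/\omega^2$. When this holds, (4.8) and the identity
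$$z_{i+1}-y^*=H^{-1}\bigl[(H-A_{r_i})(x_i-y^*)-E_{r_i}(x_i)\bigr]$$
give
$$\|z_{i+1}-y^*\|\le6K\omega r_i=\frac{r_{i+1}}{4n}.$$
The induction therefore reaches $i=M$, except with a further probability $2S_t/\omega^2$. Then $\|d(z_M)\|\le2\|z_M-y^*\|\le\rho_{t+1}$, and the cycle does not fail. This proves (4.7).

The right side of (4.7) is at most $Cn^5K^2s^24^sS_t$. Since $3K\rho_t\le r_0\le\bar\rho$ and $3K\le2^s$, Lemma 2 shows that a failure costs at most $CnK^2s^2$ evaluations. The product of these two bounds is (4.6). □

## 5. The main theoretical result

We first add up the costs of the cycles. Suppose that $y^*\in Y$, and that every cycle $t\ge t_0$ is regular and has $\rho_{t-1}\le\bar r$. Put
$$N_0=\sum_{t<t_0}c_t,\qquad Z=\sum_{t\ge t_0}\frac{c_t}{s_t^44^{s_t}}.$$
Each scale occurs in at most three of the sums $S_t$. By Lemma 5,

$$\mathbb EZ\le Cn^6K^4S(y^*). \tag{5.1}$$

Given $\varepsilon>0$, let $T$ be the least integer $T\ge t_0$ with $K\rho_{T+1}\le\varepsilon$. By (2.4) and (3.2), all points $P(y^t)$ with $t>T$ are within $\varepsilon$ of $u^*$. Since $F$ is evaluated at $P(y^{T+1})$ during cycle $T$, the number $N(\varepsilon)$ is at most the cost up to the end of that cycle.

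**Lemma 6.** *In this setting, if $T>t_0$ and $J\ge\log_2(K\rho_1/\varepsilon)$, then*
$$N(\varepsilon)\le(1+\epsilon_T)\Bigl(1+\frac{2+N_0/T+Z2^{-\eta s_T}}{s_T}\Bigr)\Bigl(2+\eta+\frac{\log_2(n+3)}{s_T}\Bigr)\frac J{\log_2J}, \tag{5.2}$$
*where $\epsilon_T$ depends only on $T$ and $\eta$, and tends to 0 as $T\to\infty$.*

**Proof:** By the definitions of $Z$ and $s_T$,
$$\sum_{t_0\le t\le T}c_t\le Zs_T^44^{s_T}\le ZT2^{-\eta s_T}.$$
Summing (3.3) and adding the two evaluations of Step 0, we obtain

$$N(\varepsilon)\le(n+3)T\bigl(s_T+2+N_0/T+Z2^{-\eta s_T}\bigr). \tag{5.3}$$

Let $J'=\log_2(\rho_1/\rho_T)=(n+3)\sum_{t<T}s_t^2$. The minimality of $T$ gives $4\le J'<J$. By (3.1),
$$\sum_{t<T}s_t^2\sim Ts_T^2,\qquad\log_2(Ts_T^2)\sim(2+\eta)s_T.$$
As $x/\log_2x$ increases for $x\ge4$,
$$\frac J{\log_2J}\ge\frac{J'}{\log_2J'}\ge\frac1{1+\epsilon_T}\cdot\frac{(n+3)Ts_T^2}{(2+\eta)s_T+\log_2(n+3)}.$$
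Combine this with (5.3). □

**Theorem 1.** *Let $\Omega\subset R^n$ be nonempty, closed and convex, and let $F$ be monotone and $L$-Lipschitz on $\Omega$. For Lebesgue almost every $q$ for which (1.1) is solvable, the solution is unique and, for every $u^0\in\Omega$, the method with $\eta=0$ almost surely satisfies*
$$\limsup_{\varepsilon\to0}\frac{N(\varepsilon)}{\Lambda(\varepsilon)}\le2.$$
*This holds whichever of (FB) and (EG) is used in the basic procedure.*

**Proof:** For each positive integer $K$ with $Y(K,1/K)\ne\emptyset$, form the function $S$ from (4.1) and (4.4), with $\bar\rho=1/K$ and $\bar r=1$. By Lemma 3, the set where it is infinite is null. The image of this set under the Lipschitz mapping $R/\beta$ is null as well. Exclude the vectors $q$ in these countably many images, and those in the exceptional set of Mignot's theorem.

For any remaining solvable $q$, the solution is unique, and Lemma 1 gives $y^*\in Y(K,1/K)$ for some integer $K$. Since $q=R(y^*)/\beta$, the corresponding sum $S(y^*)$ is finite.

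If the method stops in Step 0, there is nothing to prove. Otherwise $s_t\to\infty$ and $\rho_t\to0$, so a suitable $t_0$ exists. The number $N_0$ is finite by Lemma 2, and $Z$ is almost surely finite by (5.1).

Apply (5.2) with $J=\log_2(K\rho_1/\varepsilon)$. As $\varepsilon\to0$, we have $T\to\infty$, $s_T\to\infty$ and $J/\log_2J\sim\Lambda(\varepsilon)$. The assertion follows. □

## 6. A polynomial bound under random perturbation

In this section $\Omega$ is compact with diameter $D>0$, and $q$ is uniform on a cube $\Gamma=\bar q+[-\sigma,\sigma]^n$ with arbitrary center. We need a bound for the constant $\kappa$ in (2.3). Any polynomial bound will do, and we do not try to optimize it.

We use the maximal inequality of Stein and Strömberg [21]. For a finite measure $\mu$ on $R^n$, put $\mu^*(q)=\sup_{r>0}\mu(B(q,r))/|B(q,r)|$. Then

$$|\{\mu^*>\tau\}|\le Cn\,\mu(R^n)/\tau. \tag{6.1}$$

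The result is stated in [21] for integrable functions and extends to measures by mollification.

**Lemma 7.** *For $\delta\in(0,1)$, with probability at least $1-\delta$, (2.3) holds with $\bar v=\infty$ and $\kappa=Cn^3D/(\sigma\delta)$.*

**Proof:** Fix $\bar u\in\Omega$ and put $\lambda=\sigma/(nD)$. The resolvent $V=(I+\lambda(G-\bar u))^{-1}$ is nonexpansive on $R^n$ and satisfies $\|x-V(x)\|\le\sigma/n$. Let $\Gamma'$ be the cube concentric with $\Gamma$ of half side $\sigma(1+1/n)$, and define $\mu(E)=|V^{-1}(E\cap\Gamma')|$. Its mass is at most $(1+2/n)^n|\Gamma|\le e^2|\Gamma|$. By (6.1), $\mu^*(q)\le Cn/\delta$ with probability at least $1-\delta$.

Let $u^*\in G(q)$, $p\in G(q+v)$ and $\|v\|<r\le\sigma/(n(n+1))$. The mapping $G$ is upper semicontinuous with nonempty compact convex values. Hence the preimage under $V$ of the segment $[q,q+v]$ is connected. It contains two points at distance at least $\Delta=\lambda\|p-u^*\|-r$, and therefore at least $\Delta/(2nr)$ points with mutual distances at least $2nr$.

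The balls of radius $nr$ about these points are disjoint, and $V$ maps them into $B(q,(n+1)r)\subset\Gamma'$. Thus $\mu^*(q)\ge\Delta/(2enr)$. Letting $r$ decrease to $\|v\|$ gives
$$\|p-u^*\|\le\frac{nD}\sigma\bigl(1+2en\mu^*(q)\bigr)\|v\|.$$
If instead $\|v\|\ge\sigma/(n(n+1))$, then $\|p-u^*\|\le D\le n(n+1)D\|v\|/\sigma$. □

**Theorem 2.** *For each $\eta\in(0,1]$ there is a constant $C_\eta$ with the following property. Let $\Omega\subset R^n$ be compact and convex with diameter $D>0$, let $F$ be monotone and $L$-Lipschitz on $\Omega$, and let $q$ be uniform on $\bar q+[-\sigma,\sigma]^n$. Let $u^0\in\Omega$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $q$ and the samples, the method with parameter $\eta$ satisfies*
$$N(\varepsilon D)\le(2+2\eta)\Lambda(\varepsilon)+\Bigl[\frac n\delta\Bigl(2+\frac{LD}\sigma\Bigr)\Bigr]^{C_\eta}\qquad\text{for all }\varepsilon\in(0,e^{-e}].$$

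**Proof:** Denote the quantity in square brackets by $X$. Since $X\ge2$, constants can be absorbed into powers of $X$. By Lemmas 1 and 7, there is a nonrandom $K\le X^C$ such that $y^*\in Y(K,\infty)$ with probability at least $1-\delta/3$. Form $S$ with this set and with $\bar r=3D$. Since $\|d(y^1)\|\le\frac32D$, we have $\rho_1\le\bar r$.

The point $y^*=u^*-\beta F(u^*)+\beta q$ lies in a fixed cube $Q_0$ of side $3nD+2\beta\sigma$. The mapping $R/\beta$ takes $y^*$ to $q$ and multiplies outer measure by at most $(2/\beta)^n$. Lemma 3 therefore gives
$$\Pr(S(y^*)>\tau)\le C\Bigl(2+\frac{6nLD}\sigma\Bigr)^ne^{-\tau/(Cn^5)}.$$
Hence $S(y^*)\le X^C$ except with probability $\delta/3$. By (5.1) and Markov's inequality, $Z\le X^C$ except with a further probability $\delta/3$. Assume that none of the three exceptions occurs.

Let $t_0$ be the first index with $2^{s_t}\ge4nK$. Then $t_0\le X^C$. As $\bar\rho=\infty$, Lemma 2 applies to every cycle and gives

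$$c_t\le CK^2\bigl(\ln(3K)+ns_t^2\bigr). \tag{6.2}$$

In particular, $N_0\le X^C$. Define $T$ as in Section 5 for the accuracy $\varepsilon D$, and put $J=\log_2(3K/\varepsilon)$.

Suppose that $T>X^{C'}$, where $C'$ is sufficiently large in terms of $\eta$ alone. By (3.1), we then have $T>t_0$, $N_0\le T$ and $Z\le2^{\eta s_T}$. We can also make $\epsilon_T$, $1/s_T$ and $\log_2(n+3)/s_T$ as small as we wish. Thus (5.2) gives
$$N(\varepsilon D)\le(2+2\eta)\frac J{\log_2J}\le(2+2\eta)\bigl(\Lambda(\varepsilon)+\ln(3K)\bigr).$$

If $T\le X^{C'}$, then (3.3) and (6.2) bound the whole cost by a power of $X$ that depends only on $\eta$. □

## 7. The constant 2 cannot be improved

A *local method* is a measurable, possibly randomized, rule for choosing query points one after another. It knows $\Omega$ and $q$ and may compute without limit. The answer to a query at $u$ may be any information that is the same for all mappings agreeing with $F$ in some neighborhood of $u$. This is the local oracle model of [12]; it includes $F(u)$ and all ordinary or generalized derivatives at $u$. A final output is counted as one more query.

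**Theorem 3.** *For every $n\ge1$ there is a random mapping $F:R^n\to R^n$, each realization of which is the gradient of a convex function, 2-Lipschitz and strongly monotone with modulus $2/3$, with the following properties. Let $\Omega$ be a closed convex set containing $[0,1]^n$, and let $q$ be uniform on $[0,1]^n$ and independent of $F$.*

*(a) Every local method almost surely satisfies*
$$\liminf_{\varepsilon\to0}\frac{N(\varepsilon)}{\Lambda(\varepsilon)}\ge2.$$
*Consequently, for each method there is a fixed $F$ for which this holds almost surely for almost every $q\in[0,1]^n$.*

*(b) For every $\eta>0$, the supremum over all local methods of $\Pr\bigl(N(\varepsilon)\le(2-\eta)\Lambda(\varepsilon)\bigr)$ tends to 0 as $\varepsilon\to0$.*

**Proof:** *Construction.* We use a random sum of tent functions of Takagi type. For $m\ge1$ put
$$l_m=\ln(m+2),\qquad\gamma_m=\frac1{\sqrt m\,l_m},\qquad h_1=1,\qquad h_{m+1}=\frac{h_m}{2\lceil\sqrt m\,l_m^6\rceil}.$$
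Then $\gamma_m\le\gamma_1<1$, $\sum\gamma_m^2<\infty$, and

$$\ln(1/h_m)\sim\tfrac12m\ln m. \tag{7.1}$$

Divide $[0,1]$ into closed intervals of length $h_m$, called the cells of level $m$. Let $\psi_m(z)$ be the distance from $z$ to the nearest endpoint of such a cell. Attach independent random variables $\xi_I$, uniform on $[-1,1]$, to the cells of all levels.

Start from $g_0(z)=z$ on $R$. Suppose that $g_{m-1}$ is affine on each cell $I$ of level $m$, with slope $1+w_I$ and $|w_I|<\frac12$. On $I$ define
$$g_m=g_{m-1}+\gamma_ma_I\xi_I\psi_m,\qquad a_I=\tfrac14-w_I^2,$$
and keep $g_m(z)=z$ outside $[0,1]$. Since $h_m/h_{m+1}$ is even, $g_m$ is affine on the cells of level $m+1$. Since $|w_I|+a_I<\frac12$, its slopes again lie in $(\frac12,\frac32)$.

The functions $g_m$ converge uniformly to a function $g$ with difference quotients in $[\frac12,\frac32]$. Put
$$F(u)=(g^{-1}(u_1),u_2,\dots,u_n).$$
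This mapping has the stated properties, and the solution of (1.1) is $u^*=(g(q_1),q_2,\dots,q_n)$.

*The cells containing $q_1$.* Condition on $q$. Almost surely $z=q_1$ is not an endpoint of any cell. Let $I_m$ be the cell of level $m$ containing $z$, and write $\xi_m,w_m,a_m$ for its data. Then $w_{m+1}=w_m+\gamma_ma_m\xi_m'$, where $\xi_m'=\pm\xi_m$ with a sign determined by $z$. Consequently
$$a_{m+1}=a_m\bigl(1-\gamma_m\xi_m'(\tfrac12+w_m)\bigr)\bigl(1+\gamma_m\xi_m'(\tfrac12-w_m)\bigr),$$
so that
$$\ln a_{m+1}-\ln a_m=-2w_m\gamma_m\xi_m'+O(\gamma_m^2).$$
The first terms on the right are martingale differences with summable variances. Hence $a_m$ almost surely has a positive limit. Also, $\psi_m(z)/h_m$ is uniform on $[0,\frac12]$ when $z$ is uniform. Together with the Borel–Cantelli lemma, this shows that almost surely

$$a_m\ge1/l_m\quad\text{and}\quad\psi_m(z)\ge h_m/m^2\qquad\text{for all large }m. \tag{7.2}$$

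*One query rarely passes two levels.* Let $T_m\le\infty$ be the index of the first query whose first coordinate lies in $g(I_m)$. These intervals are nested, so $T_m$ is nondecreasing. Let $\mathcal F_m$ be generated by $q$, the randomness of the method, and all variables $\xi_I$ except $\xi_m,\xi_{m+1},\dots$.

Changing $\xi_m,\xi_{m+1},\dots$ changes $g$ only in the interior of $I_m$. It therefore leaves the interval $g(I_m)$ unchanged, as well as $g^{-1}$ outside that interval. By locality, $T_m$ and the queries up to and including number $T_m$ are $\mathcal F_m$-measurable.

Let $\mathcal E_m$ be the event $T_{m+1}=T_m<\infty$. On this event the first coordinate $x$ of query $T_m$ lies in $g(I_{m+1})=g_m(I_{m+1})$. Thus
$$|x-g_{m-1}(z)-\gamma_ma_m\psi_m(z)\xi_m|\le\tfrac32h_{m+1}.$$
Given $\mathcal F_m$, only $\xi_m$ is random in this inequality, and so
$$\Pr(\mathcal E_m\mid\mathcal F_m)\le\frac{3h_{m+1}}{2\gamma_ma_m\psi_m(z)}.$$
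The right side is at most $l_m^{-2}$ if $a_m\ge1/l_m$ and $\psi_m(z)\ge h_m/l_m^2$. The last inequality fails with probability at most $2l_m^{-2}$. Hence, for every method,

$$\Pr(\mathcal E_m\text{ and }a_m\ge1/l_m)\le3l_m^{-2}. \tag{7.3}$$

*Conclusion.* We have

$$T_m\ge m-\#\{j<m:\mathcal E_j\text{ occurs}\}. \tag{7.4}$$

Since $\sum1/(ml_m^2)<\infty$, (7.2) and (7.3) imply that $\sum_m1_{\mathcal E_m}/m$ is almost surely finite. By Kronecker's lemma, $T_m\ge(1-o(1))m$ almost surely.

Let $m(\varepsilon)$ be the largest $m$ with $h_m/m^2\ge2\varepsilon$. By (7.1), $m(\varepsilon)\sim2\Lambda(\varepsilon)$. If $\|u-u^*\|\le\varepsilon$, then $|g^{-1}(u_1)-z|\le2\varepsilon$. For small $\varepsilon$, (7.2) then gives $u_1\in g(I_{m(\varepsilon)})$. Thus $N(\varepsilon)\ge T_{m(\varepsilon)}$, which proves the first statement in (a). The second follows from Fubini's theorem.

For (b), the index from which (7.2) holds does not depend on the method. The expected number of events in (7.3) with index below $m$ is $o(m)$, uniformly over all methods. Markov's inequality and (7.4) complete the proof. □

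Part (b) covers methods that know $\varepsilon$ in advance. With $\Omega=[0,1]^n$, it also shows that the coefficient of $\Lambda(\varepsilon)$ in Theorem 2 cannot be reduced below 2.

*Remark.* The exceptional set of constant terms in Theorem 1 cannot be removed. Take $\Omega=R$ and $q=0$. Put $h_m=100^{-m}$, $x_1=0$ and $x_{m+1}=x_m\pm h_m/10$ with independent fair signs. Let $\chi_m$ equal 1 within distance $h_m/2$ of $x_m$, vanish outside $U_m=[x_m-h_m,x_m+h_m]$, and be affine in between. Then
$$F(x)=x-\sum_m(x_{m+1}-x_m)\chi_m(x)$$
has difference quotients in $[\frac45,\frac65]$, and its zero is $\lim x_m$. Outside $U_m$ it depends only on the first $m-1$ signs, and the two candidates for $U_{m+1}$ are disjoint. So the first query in $U_m$ also lies in $U_{m+1}$ with conditional probability at most $\frac12$. By the strong law for bounded martingale differences, every local method almost surely needs at least $(\frac12-o(1))m$ queries to enter $U_m$. Hence $N(\varepsilon)$ is at least of order $\ln(1/\varepsilon)$.

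## 8. Concluding remarks

For Lipschitz monotone variational inequalities in $R^n$ with a typical constant term, the best number of evaluations that can be guaranteed is asymptotically $2\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$. This leading term contains neither the dimension nor a condition number. Either of the two corrections compared in [5] can serve as the safeguard, and the choice does not affect the bound. With the scalar step size rules of [5] alone, both can miss it by an unbounded factor.

These results count evaluations and projections in exact arithmetic. The method also factors one $n\times n$ matrix per cycle and uses $O(n^2)$ operations per correction. The gain $\ln\ln(1/\varepsilon)$ grows slowly and the polynomial in Theorem 2 has high degree, so we claim no advantage at machine precision and report no numerical experiments. The best possible additive term in (1.5) remains to be determined.
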